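# The Price of Multi-Point Bandit Feedback in Online Convex Optimization

Claude

*Autonomous unpublished manuscript*

## Abstract

In online convex optimization with $k$-point bandit feedback, the player sees each loss function only through its values at $k$ points. We determine how much this restriction can cost. The price of $k$-point feedback is the largest factor, over all classes of bounded convex losses in $d$ dimensions, by which the minimax regret exceeds the full information minimax regret of the same class. For $2\le k\le \mathrm{poly}(d)$, we prove that the price is $d^2/\min\{k,d\}$, up to logarithmic factors and an additive term polynomial in $d$. The upper bound holds with high probability against adaptive adversaries and assumes no smoothness, curvature or Lipschitz continuity. The matching lower bound uses smooth, strongly convex losses and an oblivious adversary. It also shows that a polynomial gap to full information persists even with $\exp(d^{0.99})$ queries per round.

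## 1 Introduction

An online convex optimization problem is a game specified by a convex body $\mathcal K\subset\mathbb R^d$ and a class $\mathcal F$ of convex functions on $\mathcal K$. On each of $T$ rounds, a player picks $x_t\in\mathcal K$, an adversary picks $\ell_t\in\mathcal F$, and the player pays $\ell_t(x_t)$. The player's regret is its total payment minus $\min_{u\in\mathcal K}\sum_t\ell_t(u)$. In the full information game, $\ell_t$ is revealed after each round. We write $V_T(\mathcal F)$ for the minimax regret of this game.

Agarwal, Dekel and Xiao (2010) introduced the $k$-point bandit version. Here the player picks $y_{t,1},\dots,y_{t,k}\in\mathcal K$, sees only the values of $\ell_t$ at these points, and pays their average. Its regret is

$$\mathrm{Reg}_T=\sum_{t=1}^T\frac1k\sum_{i=1}^k\ell_t(y_{t,i})-\min_{u\in\mathcal K}\sum_{t=1}^T\ell_t(u).$$

An *oblivious* adversary fixes the losses in advance. An *adaptive* adversary may use the queries of earlier rounds, and a *completely adaptive* adversary also sees the current queries. We write $R^k_T(\mathcal F)$ for the minimax value of $\mathbb E\,\mathrm{Reg}_T$ against adaptive adversaries.

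Agarwal et al. asked how regret deteriorates along the range from full information to a single query. They showed that two queries recover the full information dependence on $T$ for Lipschitz and for strongly convex losses. For smooth losses, including exp-concave ones, they showed that $d+1$ queries do so against completely adaptive adversaries. They took this as evidence that two values are nearly as good as the whole function, and that $d+1$ values of a smooth function are just as good.

Later work has sharpened the comparison one class at a time. For Lipschitz losses, two-point feedback costs a factor $\sqrt d$ (Duchi et al., 2015; Shamir, 2017). For strongly convex losses and a fixed comparator, it costs at most a factor $d$ (Yu et al., 2026; Ye, 2026). A single query allows regret $\tilde O(d^{3/2}\sqrt T)$ (Bakhtiari et al., 2026), but forces $\Omega(\sqrt T)$ even on some classes with $V_T=O(\log T)$ (Shamir, 2013). For linear losses and one query, Dani et al. (2007) asked for the worst ratio between bandit and full information regret, and Shamir (2015) showed that it can be of order $d$.

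We answer the corresponding question for all convex classes. Define

$$\mathrm{Price}(d,k,T)=\sup_{\mathcal K,\mathcal F}\frac{R^k_T(\mathcal F)}{V_T(\mathcal F)+d},$$

where the losses are scaled to vary by at most one on $\mathcal K$. The term $d$ sets aside classes whose regret is already very small. Our main result (Corollary 11) is that

$$\mathrm{Price}(d,k,T)=\tilde\Theta\left(\frac{d^2}{\min\{k,d\}}\right)$$

whenever $k\ge2$, $T\ge d^5$, and $\log(kT)$ is at most a small multiple of $d$. The notation hides powers of $\log(kT)$.

The upper bound holds for all $d$ and $T$. Thus two queries preserve the growth rate in $T$ of every class, up to logarithms. The lower bound shows that the standard classes understate the cost: two queries can lose a factor $d^2$. Further queries reduce the price until $k=d$, where it stalls at about $d$, even for smooth losses. The lower bound also holds when the player chooses the number of queries on each round adaptively, a model proposed by Agarwal et al. For smooth classes and completely adaptive adversaries, the price is unbounded when $k\le d$ and is $\tilde\Theta(d)$ when $d<k\le\mathrm{poly}(d)$.

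Our proofs draw on several known ideas. The links among regret, mixability and Bernstein conditions are developed by Vovk (1998), Abernethy et al. (2009) and van Erven et al. (2015). We play a fixed point, as in $\Phi$-regret minimization (Gordon et al., 2008), and use the quadratic correction of Cesa-Bianchi et al. (2007) and van Erven and Koolen (2016). Our estimator combines two-scale perturbation (Duchi et al., 2015), Gaussian second-order estimates (Lattimore & György, 2023) and outlier removal (Dunagan & Vempala, 2004). The lower bound uses blocks of rounds, as for dynamic regret (Besbes et al., 2015), and hides a direction by concentration of measure (Nemirovski, 1994). Rajaraman and Han (2026) use a different form of hidden curvature for noisy one-point feedback. Our main new construction makes a fixed comparator as good as a moving one, in a way that the queries cannot detect, while keeping $V_T$ small.

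**Notation and Assumptions:** Let $\|\cdot\|$ be the Euclidean norm, $\mathcal B$ the unit ball, and $m=\min\{k,d\}$. The letters $c,C$ denote universal positive constants, and $T\ge2$. Every $\ell\in\mathcal F$ is continuous and convex, with $\max_{\mathcal K}\ell-\min_{\mathcal K}\ell\le1$. The player knows $\mathcal F$ and $T$. By convexity, a full information player can be taken to be deterministic.

The games are affinely invariant, so by John's theorem we assume $\mathcal B\subseteq\mathcal K\subseteq d\mathcal B$. Let $\mathcal K'=(1-1/T)\mathcal K$. Since $\mathcal K'+\mathcal B/T\subseteq\mathcal K$, each loss is $2T$-Lipschitz within distance $1/(2T)$ of $\mathcal K'$. Convexity also gives

$$\ell((1-1/T)z)\le\ell(z)+1/T\qquad\forall z\in\mathcal K.\tag{1}$$

Fix a $T^{-2}$-net $U\subset\mathcal K'$ of size $N\le(3dT^2)^d$. If the queries of each round $t$ lie within $1/(4T^2)$ of a point $x_t\in\mathcal K'$, these facts imply

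$$\mathrm{Reg}_T\le4+\max_{u\in U}\sum_{t=1}^T\big(\ell_t(x_t)-\ell_t(u)\big).\tag{2}$$

## 2 From full information regret to improving moves

A full information strategy may use any feature of the losses, so it cannot be simulated directly from a few values. Instead, we extract a geometric property from its regret. Put $V=V_T(\mathcal F)$ and $W=90(V+1)$. The first lemma is an approximate Bernstein condition.

**Lemma 1** *Let $\ell$ be drawn from a finitely supported distribution on $\mathcal F$. For $x,u\in\mathcal K$, let $r=\ell(x)-\ell(u)$ and $\Delta=\frac12\mathbb E[\ell(x)+\ell(u)]-\min_{z\in\mathcal K}\mathbb E\,\ell(z)$. Then*

$$\mathbb E\,r^2\le2W\Delta+W^2/T.$$

**Proof:** Fix $n\le T$. Draw $\ell_1,\dots,\ell_n$ independently, and let $S=\sum_{t\le n}(\ell_t(x)-\ell_t(u))$. Comparing with the better of $x$ and $u$ shows that every player has expected regret at least $\frac12\mathbb E|S|-n\Delta$ on these rounds. Draw the remaining losses independently and uniformly from $\ell_1,\dots,\ell_n$. A minimizer of $\sum_{t\le n}\ell_t$ is optimal in expectation on each remaining round, so the expected regret does not decrease. Hence $\mathbb E|S|\le2V+2n\Delta$.

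Let $a=\mathbb ES$, $v=\mathrm{Var}\,S$ and $q=a^2+v$. The centered summands are bounded by $2$. Therefore, if $q\ge4$,

$$\mathbb ES^4\le a^4+6a^2v+8|a|v+3v^2+4v\le3q^2+8q^{3/2}+4q\le8q^2.$$

In that case Hölder's inequality gives $\mathbb E|S|\ge q^{3/2}(\mathbb ES^4)^{-1/2}\ge\sqrt q/3$. Write $\mu=\mathbb E\,r^2\le1$ and $w=6V+2$. Since $q\ge n\mu$, in all cases

$$\sqrt{n\mu}\le w+6n\Delta.$$

If $\mu\le4w^2/T$, we are done. Otherwise take $n=\lceil4w^2/\mu\rceil\le\min\{T,5w^2/\mu\}$. Then $w\le6n\Delta$, so $\mu\le30w\Delta\le2W\Delta$. ∎

Next we attach to each comparator $u$ a move $z(u)$ that improves on the midpoint of $u$ and the player's move $x$. We also arrange for $x$ to be the average of these moves.

**Lemma 2** *For every distribution $\pi$ on $U$, there are points $x$ and $(z(u))_{u\in U}$ in $\mathcal K'$ with $x=\sum_u\pi(u)z(u)$ such that, for all $u\in U$ and $\ell\in\mathcal F$,*

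$$\ell(x)-\ell(z(u))\ge\frac r2+\frac{r^2}{2W}-\frac WT,\qquad\text{where } r=\ell(x)-\ell(u).\tag{3}$$

**Proof:** Fix $x$ and $u$. By Lemma 1, every finitely supported distribution on $\mathcal F$ satisfies

$$\max_{z\in\mathcal K}\ \mathbb E\left[\ell(x)-\ell(z)-\frac r2-\frac{r^2}{2W}+\frac W{2T}\right]\ge0.$$

The expectation is concave and continuous in $z$, and linear in the distribution. By the minimax theorem, for each finite subset of $\mathcal F$ some $z$ makes the bracket nonnegative on that whole subset. By compactness, one $z$ does so on all of $\mathcal F$. By (1), the point $(1-1/T)z$ then satisfies (3).

So the set $Z(x,u)$ of points in $\mathcal K'$ that satisfy (3) for all $\ell$ is nonempty. It is convex, and its graph in $x$ is closed. Kakutani's theorem gives a fixed point of $x\mapsto\sum_u\pi(u)Z(x,u)$ on $\mathcal K'$. ∎

The set of solutions has a closed graph in $\pi$, so we may fix a measurable choice. The following consequence involves only a gradient, and it is all that the algorithms will use.

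**Lemma 3** *Let $x$ and $z(u)$ be as in Lemma 2. Let $0<\beta\le1/(2W)$ and $2\beta\le\alpha\le1/2$. Suppose that $\ell\in\mathcal F$ and $g\in\mathbb R^d$ satisfy*

$$g^\top(x-z)\ge\ell(x)-\ell(z)-1/T\qquad\forall z\in\mathcal K.\tag{4}$$

*Put $b(u)=\beta g^\top(x-z(u))$ and $\bar b(u)=\min\{b(u),\alpha\}$. Then $\sum_u\pi(u)b(u)=0$, $b(u)\ge-\alpha$, and*

$$\bar b(u)-\bar b(u)^2\ge\frac\beta2\big(\ell(x)-\ell(u)\big)-\frac{4\beta W}T.$$

**Proof:** The first claim is the fixed point equation, and (4) gives $b(u)\ge-2\beta\ge-\alpha$. Let $\tilde r=r/2+r^2/(2W)$, so that $|\tilde r|\le|r|\le1$. By (3), (4) and $\beta\tilde r\le\alpha$, we have $\bar b(u)\ge\beta\tilde r-2\beta W/T$. The function $y\mapsto y-y^2$ is nondecreasing and $2$-Lipschitz on $[-\alpha,\alpha]$. Hence

$$\bar b(u)-\bar b(u)^2\ge\beta\tilde r-\beta^2r^2-4\beta W/T.$$

Finally, $\tilde r-\beta r^2\ge r/2$. ∎

## 3 Exponential weights using $k$ queries per round

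By Lemma 3, it suffices to keep $\sum_t(\bar b_t(u)-\bar b_t(u)^2)$ small for every $u\in U$. We do this by running exponential weights on estimates of these quantities. The negative quadratic term will pay for the variance of the estimates.

We first check that function values provide directional derivatives. Let $\varrho=1/(8T^2)$.

**Lemma 4** *Let $x\in\mathcal K'$ and $\ell\in\mathcal F$, and let $x'$ be uniform in $x+\varrho\mathcal B$. Almost surely, $g=\nabla\ell(x')$ exists, has norm at most $2T$, and satisfies (4). For every unit vector $e$ and $0<h\le\varrho$,*

$$\mathbb E\left|\frac{\ell(x'+he)-\ell(x')}h-g^\top e\right|\le\frac{4Tdh}\varrho.$$

**Proof:** A convex function is differentiable almost everywhere, and $g^\top(x'-z)\ge\ell(x')-\ell(z)$. Replacing $x'$ by $x$ costs at most $4T\varrho\le1/T$, which gives (4).

Let $D(y)=(\ell(y+he)-\ell(y))/h$. By convexity, $D(x'-he)\le g^\top e\le D(x')$. Both bounds have absolute value at most $2T$. The laws of $x'$ and $x'-he$ are within total variation distance $dh/\varrho$, so the expectations of the two bounds differ by at most $4Tdh/\varrho$. ∎

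One distribution of query directions need not suit all comparators, so we split them into groups. Let

$$J=\lceil\log_2T\rceil,\qquad L=2d\log(1+4d^2T^3).$$

**Lemma 5** *Let $\pi$ be a positive distribution on $U$, and let $v(u)$ be vectors of norm at most $2d$. There are a partition $U=U_0\cup\dots\cup U_J$ and positive definite matrices $\Sigma_1,\dots,\Sigma_J$ such that $\pi(U_0)\le1/T$ and, for each nonempty $U_j$ with $j\ge1$,*

$$\max_{u\in U_j}v(u)^\top\Sigma_j^{-1}v(u)\le L,\qquad\Sigma_j\preceq T^{-3}I+\mathbb E_\pi\big[vv^\top\mid U_j\big].$$

**Proof:** Let $S$ be the set of unassigned points, and let $\pi'$ be $\pi$ conditioned on this set. Keeping $\pi'$ fixed, define $\Sigma(S)=T^{-3}I+\sum_{u\in S}\pi'(u)v(u)v(u)^\top$. While some $u\in S$ has $v(u)^\top\Sigma(S)^{-1}v(u)>L$, delete it from $S$.

By the matrix determinant lemma, each deletion multiplies $\det\Sigma(S)$ by at most $e^{-L\pi'(u)}$. The determinant stays between $T^{-3d}$ and $(T^{-3}+4d^2)^d$. So the deleted points have $\pi'$-mass at most $1/2$.

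Take the final $S$ and $\Sigma(S)$ as the next group and matrix, and repeat on the deleted points. After $J$ repetitions, the remaining mass is at most $2^{-J}$. Empty groups receive the matrix $I$. ∎

The estimates are built from the bounded functions

$$\phi(s)=\int_0^se^{-y^2/2}\,dy,\qquad\psi(s)=1-e^{-s^2/2}.$$

For a universal constant $A\ge1$, fixed in Appendix A, define the score

$$X(s,\zeta,\omega)=\alpha\big[\zeta\phi(s)-(\zeta^2-\omega)\psi(s)\big]+A\alpha^2\psi(s).$$

In the setting of the next lemma, the bracket has mean close to $b-b^2$ when $s$ is small. The last term is a bonus that covers the bias and the variance.

**Lemma 6** *Let $0<\alpha\le1/(100A)$. Let $(s,\zeta)$ be centered and jointly Gaussian, with $\mathbb Es^2=\tau$, $\mathbb E\zeta^2=\omega\le1$ and $\mathbb Es\zeta=b\ge-\alpha$. Put $\kappa=(1+\tau)^{-1/2}$, $\bar b=\min\{b,\alpha\}$ and $X=X(s,\zeta,\omega)$. Then*

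*(i) $\mathbb Ee^{-X}\le1-\alpha(\bar b-\bar b^2)$.*

*(ii) $\mathbb Ee^X\le1+\alpha y$ for a number $y$ that satisfies, for all $0\le\nu\le1/48$,*

$$e^{\nu y}\le1+\nu b-\nu\kappa\big(b^2/8-3A\alpha\tau\big).$$

The proof is in Appendix A. The algorithm uses the parameters

$$n=\min\{k-1,d\},\qquad\alpha=\frac1{100AL},\qquad\beta=\min\left\{\frac1{2W},\frac\alpha2\right\},\qquad\nu=\frac{n\alpha}J\le\frac1{100}.$$

---

**Algorithm 1** Exponential weights over improving moves

Let $\pi_1$ be uniform on $U$. For $t=1,\dots,T$:

1. Obtain $x_t$ and $z_t(u)$ from Lemma 2 applied to $\pi_t$. Obtain $U_j$ and $\Sigma_j$ from Lemma 5 applied to $\pi_t$ and $v(u)=x_t-z_t(u)$.
2. Independently for $i=1,\dots,n$, draw $j_i$ uniformly from $\{1,\dots,J\}$ and then draw $w_i\sim\mathcal N(0,\Sigma_{j_i})$.
3. Draw $x'_t$ uniformly from $x_t+\varrho\mathcal B$. Query the $n$ points $x'_t+h_tw_i/\|w_i\|$, and spend the other queries at $x'_t$.
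4. With $g_t=\nabla\ell_t(x'_t)$, define $X_t(u)=\nu\alpha$ for $u\in U_0$. For $u\in U_j$ with $j\ge1$, define
$$X_t(u)=\sum_{i:\,j_i=j}X\left(\beta\sqrt L\,g_t^\top w_i,\ \frac{v(u)^\top\Sigma_j^{-1}w_i}{\sqrt L},\ \frac{v(u)^\top\Sigma_j^{-1}v(u)}L\right).$$
Compute $\tilde X_t(u)$ by the same formulas, with finite differences in place of $g_t^\top w_i$.
5. Set $\pi_{t+1}(u)\propto\pi_t(u)\exp(\tilde X_t(u))$.

---

The step $h_t\le\varrho$ is chosen after the $w_i$ and before $x'_t$. At that point, the scores are Lipschitz functions of the directional derivatives, with known constants. Given a confidence level $\delta$, Lemma 4 and Markov's inequality therefore let us choose $h_t$ so that, with probability at least $1-\delta/(3T)$,

$$\max_{u\in U}|\tilde X_t(u)-X_t(u)|\le1/T.\tag{5}$$

**Theorem 7** *Let $k\ge2$, $0<\delta\le1/2$ and $\Lambda=\log(dT/\delta)$. For every class $\mathcal F$ and every adaptive adversary, with probability at least $1-\delta$, Algorithm 1 satisfies*

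$$\mathrm{Reg}_T\le C\,\frac{d^2}{\min\{k,d\}}\,\Lambda^3\big(V_T(\mathcal F)+d\Lambda\big).$$

**Proof:** Define $b_t$ and $\bar b_t$ from $g_t$ as in Lemma 3. Let $\mathbb E_t$ condition on the past, on $\ell_t$ and on $x'_t$.

For $u\in U_j$, given $j_i=j$, the arguments of the score satisfy the hypotheses of Lemma 6 with $b=b_t(u)$ and $\tau=\tau_j:=\beta^2Lg_t^\top\Sigma_jg_t$. The $n$ draws are independent, and each selects group $j$ with probability $1/J$. So Lemma 6(i) gives

$$\mathbb E_te^{-X_t(u)}\le\exp\big(-\nu(\bar b_t(u)-\bar b_t(u)^2)\big).\tag{6}$$

This also holds on $U_0$, because $\bar b_t\le\alpha$. Likewise, Lemma 6(ii) and $3A\alpha\le1/(8L)$ give, for $u\in U_j$ and $\kappa_j=(1+\tau_j)^{-1/2}$,

$$\mathbb E_te^{X_t(u)}\le(1+\alpha y/J)^n\le e^{\nu y}\le1+\nu b_t(u)-\frac{\nu\kappa_j}8\left(b_t(u)^2-\frac{\tau_j}L\right).$$

By Lemma 5 and $\|g_t\|\le2T$, we have $\tau_j/L\le1/T+\mathbb E_{\pi_t}[b_t^2\mid U_j]$. The last term of the display therefore contributes at most $1/T$ on average over $U_j$. On $U_0$, which has mass at most $1/T$, we have $e^{\nu\alpha}\le2+\nu b_t(u)$. Since $\sum_u\pi_t(u)b_t(u)=0$, it follows that

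$$\mathbb E_t\Phi_t\le1+2/T,\qquad\text{where }\Phi_t=\sum_u\pi_t(u)e^{X_t(u)}.\tag{7}$$

Iterate (6) and (7) over the rounds, and apply Markov's inequality and a union bound. With probability at least $1-\delta$, (5) holds on every round, $\prod_t\Phi_t\le3e^2/\delta$, and

$$\nu\sum_t\big(\bar b_t(u)-\bar b_t(u)^2\big)\le\sum_tX_t(u)+\log(3N/\delta)\qquad\forall u\in U.$$

On this event, $\pi_{T+1}(u)\le1$ and (5) imply $\sum_tX_t(u)\le\log N+2+\log\prod_t\Phi_t$. Lemma 3 now gives

$$\sum_t\big(\ell_t(x_t)-\ell_t(u)\big)\le8W+\frac{4\log(3N/\delta)+8}{\nu\beta}\qquad\forall u\in U.$$

Here $\log(3N/\delta)\le Cd\Lambda$, $1/\nu\le Cd\Lambda^2/m$ and $1/\beta\le C(V+d\Lambda)$. Inequality (2) completes the proof. ∎

For example, consider linear losses on a ball whose gradients lie in a compact convex set that avoids the origin. They have $V_T=O(\log T)$ (Huang et al., 2017). Theorem 7 gives polylogarithmic regret from two queries, although these losses have no curvature.

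## 4 A class of smooth functions with the largest price

We now show that the factor $d^2/m$ is necessary. Consider a quadratic loss with curvature $\sigma$ and a noisy linear term, whose center jumps $M$ times. Locating each new center costs a $k$-point player about $d/(m\sigma)$. Ordinarily these costs do not add up to regret, because a fixed comparator is far from most of the centers and pays even more.

We therefore cut a narrow valley into each loss, running from its current center to the comparator. The direction of the valley depends only on future randomness, so the queries miss it. This allows about $d/\log(kT)$ jumps. Each loss is nearly flat in only one direction, which keeps the full information regret near $1/\sigma$.

For a unit vector $\theta$ and $x\in\mathbb R^d$, write $s=\theta^\top x$ and $\rho=\|x-s\theta\|$.

**Lemma 8** *For $0<\epsilon\le1/8$, there is a nonnegative convex function $f_\theta$ on $\mathbb R^d$ such that*

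*(i) $f_\theta(x)=\|x\|^2$ whenever $|s|\le\epsilon\rho$, and in particular whenever $|s|\le\epsilon\|x\|/2$;*

*(ii) $f_\theta(s\theta)\le8\epsilon^2s^2$;*

*(iii) $f_\theta-Q$ is convex, where $Q(x)=\rho^2/4+\epsilon^2s^2$;*

*(iv) $\nabla f_\theta$ is $4$-Lipschitz, $\nabla f_\theta(0)=0$, and $|\theta^\top\nabla f_\theta(x)|\le8\epsilon\|x\|$.*

**Proof:** Let $q=1+4\epsilon^2$ and $f_0(x)=q\|x\|^2-(|s|-\epsilon\rho)_+^2$. As a function of $(s,\rho)\in\mathbb R\times[0,\infty)$, the difference $f_0-2Q$ is continuously differentiable and equals

$$\begin{cases}(1+2\epsilon^2)s^2+(\tfrac12+4\epsilon^2)\rho^2&\text{if }|s|\le\epsilon\rho,\\ \tfrac12(2\epsilon|s|+\rho)^2+3\epsilon^2\rho^2&\text{otherwise.}\end{cases}$$

Each piece is convex and nondecreasing in $\rho$. Hence $f_0-2Q$ is convex in $(s,\rho)$, and therefore in $x$. Direct differentiation gives $|\partial_sf_0(x)|\le4\epsilon\|x\|$.

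Let $a=(1+q)/q\in[1,2]$, and define the scaled Moreau envelope

$$f_\theta(x)=a\min_y\big\{f_0(y)+\|x-y\|^2\big\}.$$

If $|s|\le\epsilon\rho$, then $y=x/(1+q)$ is a stationary point of this convex problem, which gives (i). Taking $y=x$ gives (ii). For (iii), the parallelogram law yields

$$f_0(y)+\|x-y\|^2-Q(x)=(f_0-2Q)(y)+Q(2y-x)+\big(\|x-y\|^2-2Q(x-y)\big).$$

The right side is jointly convex in $(x,y)$. So $f_\theta/a-Q$ is convex, and hence so is $f_\theta-Q$.

For (iv), we use standard properties of the envelope. Its gradient is $2a$-Lipschitz and belongs to $a\,\partial f_0(y)$, where $y$ is the minimizer. The map $x\mapsto y$ is nonexpansive and fixes $0$, so $\|y\|\le\|x\|$. The bound on $\partial_sf_0$ completes the proof. ∎

Let $\mathcal K=2\mathcal B$ and $0<\sigma\le1$. Let $\mathcal F_{\sigma,\epsilon}$ consist of the functions

$$\ell(x)=\xi^\top x+\sigma f_\theta(x-p)-\sigma\|p\|^2,\qquad\|\theta\|=1,\quad\|p\|\le2,\quad\|\xi\|\le2,\quad|\theta^\top\xi|\le\epsilon.\tag{8}$$

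These functions are smooth and strongly convex. On $\mathcal K$ they satisfy

$$\|\nabla\ell\|\le18,\qquad|\theta^\top\nabla\ell|\le33\epsilon.\tag{9}$$

Dividing them by $72$ meets our normalization. This affects only constants, so we omit it.

**Lemma 9** $V_T(\mathcal F_{\sigma,\epsilon})\le(C/\sigma)\log(T/\epsilon^2)$.

**Proof:** After seeing $\ell_t$, the player picks any representation (8) of it, with direction $\theta_t$. It sets $g_t=\nabla\ell_t(x_t)$ and

$$H_t=\frac\sigma2\big(I-(1-4\epsilon^2)\theta_t\theta_t^\top\big),\qquad G_t=\sum_{i\le t}H_i.$$

As in the online Newton step (Hazan et al., 2007), $x_{t+1}$ is the projection of $x_t-G_t^{-1}g_t$ onto $\mathcal K$ in the norm $\|y\|_{G_t}^2=y^\top G_ty$. By Lemma 8(iii) and nonexpansiveness of the projection, every $u\in\mathcal K$ satisfies

$$\begin{aligned}\ell_t(x_t)-\ell_t(u)&\le g_t^\top(x_t-u)-\tfrac12\|x_t-u\|_{H_t}^2\\&\le\tfrac12\|x_t-u\|_{G_{t-1}}^2-\tfrac12\|x_{t+1}-u\|_{G_t}^2+\tfrac12g_t^\top G_t^{-1}g_t.\end{aligned}$$

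Since $G_0=0$, the regret is at most $\frac12\sum_tg_t^\top G_t^{-1}g_t$.

Let $\lambda_t$ be the smallest eigenvalue of $G_t$, with unit eigenvector $e_t$. The second largest eigenvalue of $\sum_{i\le t}\theta_i\theta_i^\top$ is at most $t/2$. So all other eigenvalues of $G_t$ are at least $\sigma t/4$. Splitting $e_t$ into its components along and orthogonal to $\theta_t$, and using (9), we obtain

$$(g_t^\top e_t)^2\le\frac C\sigma\,e_t^\top H_te_t\le\frac C\sigma(\lambda_t-\lambda_{t-1}).$$

Therefore

$$\sum_tg_t^\top G_t^{-1}g_t\le\frac C\sigma\sum_t\left(\frac1t+\frac{\lambda_t-\lambda_{t-1}}{\lambda_t}\right)\le\frac C\sigma\left(2+\log T+\log\frac{\lambda_T}{\lambda_1}\right).$$

Finally, $\lambda_1=2\sigma\epsilon^2$ and $\lambda_T\le\sigma T/2$. ∎

We prove the lower bound for a stronger player. Before each round it chooses how many queries to make, at least one, and it pays the average loss over these queries.

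**Theorem 10** *There is a universal constant $c_0>0$ such that the following holds whenever $T\ge d^3$ and $\log(kT)\le c_0d$. There is a class $\mathcal F$ of smooth, strongly convex losses on a ball with*

$$V_T(\mathcal F)\le C\log(kT)\log(T)\,\frac m{d^2}\sqrt{\frac{dT}m},$$

*on which every player that makes at most $kT$ queries in total has expected regret at least $c\sqrt{dT/m}$ against some oblivious adversary.*

**Proof:** Take $\mathcal F=\mathcal F_{\sigma,\epsilon}$ with

$$\epsilon^2=\frac{40\log(kT)}d,\qquad M=\left\lfloor\frac1{64\epsilon^2}\right\rfloor,\qquad\sigma=M\sqrt{\frac d{8mT}}.$$

For small $c_0$, the dimension is large, $\epsilon\le1/8$, $1/(128\epsilon^2)\le M\le d$ and $\sigma\le1$. Lemma 9 gives the bound on $V_T(\mathcal F)$.

*The adversary.* Split the rounds into $M$ consecutive blocks of length at most $2T/M$. Draw independently

$$w_1,\dots,w_M\sim\mathcal N\big(0,I/(dM)\big),\qquad w_0,\xi_1,\dots,\xi_T\sim\mathcal N(0,I/d).$$

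Put $p_j=w_1+\dots+w_j$, $u=p_M+w_0$ and $\theta_j=(u-p_j)/\|u-p_j\|$. On round $t$ of block $j=j(t)$, the adversary plays (8) with parameters $(\xi_t,p_j,\theta_j)$. If these violate the constraints in (8), it plays a fixed member of $\mathcal F$ instead.

*An ideal game.* Using the same random variables and the same player's seed, consider the game in which a query $y$ on round $t$ receives the answer

$$\xi_t^\top y+\sigma\|y-p_j\|^2-\sigma\|p_j\|^2=(\xi_t-2\sigma p_j)^\top y+\sigma\|y\|^2.\tag{10}$$

Let $y_{t,1},\dots,y_{t,k_t}$ be the queries in this game, and define

$$\tilde R=\sum_{t=1}^T\frac1{k_t}\sum_{i=1}^{k_t}\Big[\xi_t^\top(y_{t,i}-u)+\sigma\|y_{t,i}-p_{j(t)}\|^2-\sigma f_{\theta_{j(t)}}(u-p_{j(t)})\Big].$$

The first term in the bracket has mean zero. By Lemma 8(ii), $\mathbb Ef_{\theta_j}(u-p_j)\le16\epsilon^2\le1/(4M)$.

For the middle term, condition on the player's seed and on the $w_i$ and $\xi_t$ of the blocks before $j$. The answers (10) of round $t$ are then equivalent to $\Pi_t(\xi_t-2\sigma w_j)$, where $\Pi_t$ projects onto the span of the queries. So before round $t$, the posterior of $w_j$ is Gaussian with precision matrix

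$$P_t=dM\,I+4\sigma^2d\sum_{t'<t:\ j(t')=j}\Pi_{t'}.$$

Each query of round $t$ is at conditional mean squared distance at least $\mathrm{tr}\,P_t^{-1}$ from $p_j$. Let $N_j$ be the sum of the ranks of $\Pi_t$ over block $j$. Then

$$\mathrm{tr}\,P_t^{-1}\ge\frac{d^2}{\mathrm{tr}\,P_t}\ge\frac d{dM+4\sigma^2N_j}.$$

We always have $\sum_jN_j\le mT$, so the average of $N_{j(t)}$ over the rounds is at most $2mT/M$. By Jensen's inequality and the choice of $\sigma$, the average of $\mathrm{tr}\,P_t^{-1}$ is at least $1/(2M)$. Hence

$$\mathbb E\tilde R\ge\frac{\sigma T}{4M}\ge\frac1{12}\sqrt{\frac{dT}m}.\tag{11}$$

*Comparing the games.* Let $E$ be the event that $\|u\|\le2$, all the constraints in (8) hold, and every ideal query $y$ in every block $j$ satisfies

$$|\theta_j^\top(y-p_j)|\le\epsilon\|y-p_j\|/2.\tag{12}$$

The vector $\theta_j$ is uniform on the sphere and depends only on $w_0,w_{j+1},\dots,w_M$. It is thus independent of $p_j$ and of the ideal play up to the end of block $j$. Given these, each query of block $j$ violates (12) with probability at most $2e^{-d\epsilon^2/8}$. Adding Gaussian tail bounds for the other conditions, we get

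$$\mathbb P(E^c)\le2kTe^{-d\epsilon^2/8}+2Te^{-d\epsilon^2/2}+(T+M+1)e^{-d/12}\le T^{-2}.$$

On $E$, Lemma 8(i) and induction over the rounds show that the real and ideal games have the same queries and answers. Since $u\in\mathcal K$ on $E$, we have $\mathrm{Reg}_T\ge\tilde R$ there. Also $|\mathrm{Reg}_T|\le CT$ and $\mathbb E\tilde R^2\le CT^2$. The Cauchy–Schwarz inequality gives $\mathbb E\,\mathrm{Reg}_T\ge\mathbb E\tilde R-C$.

For small $c_0$, the horizon is large enough that (11) absorbs this constant. Averaging over the adversary's randomness yields a fixed loss sequence with the claimed regret. ∎

On $E$, the real and ideal losses almost surely agree in a neighborhood of each query. With $m=d$ and $\Pi_t=I$, the proof therefore also covers queries that return all derivatives of the loss. Combining Theorems 7 and 10 gives our main result.

**Corollary 11** *If $k\ge2$, $T\ge d^5$ and $\log(kT)\le c_0d$, then*

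$$\frac c{\log(kT)\log T}\cdot\frac{d^2}{\min\{k,d\}}\ \le\ \mathrm{Price}(d,k,T)\ \le\ C\log^4(T)\cdot\frac{d^2}{\min\{k,d\}}.$$

*The same bounds hold if the adversary must be oblivious, or if the player may distribute its $kT$ queries adaptively over the rounds.*

**Proof:** For the upper bound, use Theorem 7 with $\delta=1/T$, together with $\mathrm{Reg}_T\le T$. For the lower bound, use Theorem 10 and note that $d\le(m/d^2)\sqrt{dT/m}$ when $T\ge d^5$. ∎

## 5 Completely adaptive adversaries and $d+1$ queries

Suppose now that the adversary sees the current queries. For $k\le d$ the price is unbounded, by an extension of the one-dimensional example of Agarwal et al. (2010).

Take $\mathcal K=\mathcal B$, and let the adversary draw a uniform unit vector $u$. On round $t$ it picks a unit normal $e_t$ to the affine hull of the queries, and orients it so that $e_t^\top(y_{t,1}-u)\ge0$. It plays

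$$\ell_t(x)=\tfrac14e_t^\top(x-y_{t,1})+\frac{\|x\|^2}{16\sqrt d}.$$

The answers do not depend on $u$, so $\mathbb E\,e_t^\top(y_{t,1}-u)\ge\mathbb E|u_1|\ge1/(2\sqrt d)$. The expected regret is thus at least $T/(16\sqrt d)$. Yet these quadratics have full information regret $O(\sqrt d\log T)$.

For smooth classes, one more query suffices.

**Theorem 12** *Suppose that the losses in $\mathcal F$ have Lipschitz gradients, with a common constant. For every $k\ge d+1$, a deterministic player guarantees*

$$\mathrm{Reg}_T\le Cd\log(dT)\,\big(V_T(\mathcal F)+1\big)$$

*against every completely adaptive adversary.*

**Proof:** Start with $\pi_1$ uniform on $U$. On round $t$, obtain $x_t$ and $z_t(u)$ from Lemma 2. Query the $d$ points at distance $h\le\varrho$ from $x_t$ in the positive coordinate directions, and spend the other queries at $x_t$. Let $g_t$ be the vector of forward differences. If $L'$ is the smoothness constant, then $\|g_t-\nabla\ell_t(x_t)\|\le\sqrt d\,L'h/2$. So (4) holds when $h$ is small enough.

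Apply Lemma 3 with $\beta=1/(2W)$ and $\alpha=1/2$, and set $\pi_{t+1}(u)=\pi_t(u)(1+b_t(u))$. By that lemma, $\pi_{t+1}$ is a positive probability vector. Since $\log(1+y)\ge y-y^2$ for $y\ge-1/2$,

$$\log N\ge\sum_t\log(1+b_t(u))\ge\sum_t\big(\bar b_t(u)-\bar b_t(u)^2\big)\ge\frac\beta2\sum_t\big(\ell_t(x_t)-\ell_t(u)\big)-4\beta W.$$

By (2), the regret is at most $4W\log N+8W+4$. ∎

The class in Theorem 10 is smooth. Hence the factor $d$ in Theorem 12 is optimal, up to logarithms, for every polynomial number of queries.

## 6 Discussion

We have determined the worst-case cost of multi-point feedback for every polynomial number of queries. With one query it grows polynomially in $T$. With two it is about $d^2$. It then falls as $d^2/k$ until $k=d$, and stays near $d$ afterwards. The lower bound separates two causes. A factor $d/k$ comes from seeing only part of the gradient. A factor $d$ comes from features of the loss that cannot be seen near the queries.

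Three questions remain. First, our algorithms use the class $\mathcal F$, an exponentially large net and a fixed point computation, so they settle the minimax question but are not efficient. Second, we do not know the best additive term in Theorem 7, which matters only when $V_T(\mathcal F)$ is below about $d$. Third, our bounds do not match when $\log k$ is a power of $d$. Theorem 10 gives a price of at least about $d/\log k$ in that range, and it is open whether this is tight.

## A Proof of Lemma 6

**Proof:** If $\tau=0$, then $b=0$ and $X=0$, and we may take $y=0$. Assume $\tau>0$, and note that $|b|\le\sqrt\tau$.

*The mean.* Gaussian integration by parts gives

$$\mathbb E\,\zeta\phi(s)=b\,\mathbb E\phi'(s)=\kappa b,\qquad\mathbb E(\zeta^2-\omega)\psi(s)=b^2\,\mathbb E\psi''(s)=\kappa^3b^2.$$

Put $y_0=\kappa b-\kappa^3b^2$ and $p=\mathbb E\psi(s)=1-\kappa$. Then $\mathbb EX=\alpha y_0+A\alpha^2p$, and

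$$\min\{1,\tau\}/4\le p\le\kappa\tau/2.$$

*The remainder.* We have $\phi^2\le\min\{s^2,2\}\le4\psi$, $\psi\le1$ and $A\alpha\le1$. Hence $|X|\le\alpha\sqrt{\psi(s)}\,(3+2\zeta^2)$. Since $\alpha\le1/100$,

$$\tfrac12X^2e^{|X|}\le\alpha^2\psi(s)\Psi(\zeta),\qquad\Psi(\zeta)=(3+2\zeta^2)^2e^{(3+2\zeta^2)/100}.$$

As $\omega\le1$, the moment $\mathbb E\Psi^2$ is bounded by a universal constant. Also $(\mathbb E\psi^2)^{1/2}\le\min\{1,\tau\}\le4p$. Taylor's theorem and the Cauchy–Schwarz inequality give

$$\mathbb Ee^{\pm X}\le1\pm\mathbb EX+C_0\alpha^2p,$$

where $C_0$ is universal and does not depend on $A$. Fix $A=C_0+1$. Then

$$\mathbb Ee^{-X}\le1-\alpha(y_0+\alpha p),\qquad\mathbb Ee^X\le1+\alpha y,\qquad\text{where }y=y_0+2A\alpha p.$$

*Part (i).* The function $v\mapsto v-\kappa^2v^2$ is nondecreasing for $v\le(1+\tau)/2$, and $\bar b\le b\le\sqrt\tau\le(1+\tau)/2$. Therefore

$$y_0\ge\kappa(\bar b-\kappa^2\bar b^2)\ge(1-p)(\bar b-\bar b^2)\ge\bar b-\bar b^2-\alpha p,$$

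which proves (i).

*Part (ii).* Since $b\ge-\alpha$, we have $b\ge|b|-2\alpha\ge b^2/\sqrt\tau-2\alpha$. Thus

$$b-y_0=pb+\kappa^3b^2\ge b^2\big(p/\sqrt\tau+\kappa^3\big)-2\alpha p\ge\kappa b^2/4-2\alpha p.$$

The last step uses $\kappa^2\ge1/4$ when $\tau\le3$, and $p/\sqrt\tau\ge\kappa/2$ when $\tau\ge3$.

Next, $\kappa^2|b|\le1/2$ gives $|y_0|\le\frac32\kappa|b|\le\frac32$. Hence $|y|\le2$ and $y^2\le6\kappa b^2+A\alpha p$. For $0\le\nu\le1/48$, we conclude that

$$e^{\nu y}\le1+\nu y+\nu^2y^2\le1+\nu\big(b-\kappa b^2/8+5A\alpha p\big).$$

The bound $p\le\kappa\tau/2$ gives (ii). ∎
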